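\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Unbounded Degrees of Freedom: An Integer Tail Exponent and a Universal Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Janson, Fithian and Hastie showed that least squares over a closed non-convex model has at least one mean vector at which the degrees of freedom diverges as the noise vanishes. We determine how common such means are. For every closed non-convex model in $\R^n$ there is an integer $q\in\{1,\dots,n\}$ such that, in a large ball, the means whose degrees of freedom can exceed $t$ occupy a volume of exact order $t^{-q}$. The means with the fastest rate of divergence form a set of Hausdorff dimension exactly $n-q$. We also find the small-noise limit with its constant: near that set, the degrees of freedom has the profile of projection onto a round sphere in $\R^q$. The model needs no regularity, and the errors need only be centered and uncorrelated with a common finite variance.
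\end{abstract}

\section{Introduction}\label{Intro}

Suppose we see $y=\mu+\sigma\eps\in\R^n$ and estimate $\mu$ by a point $\hat y$ of a closed set $\M$ that minimizes the residual sum of squares. The effective degrees of freedom (DF) of \cite{Efron1986} is $\DF(\mu,\sigma)=\sigma^{-2}\sum_i\cov(y_i,\hat y_i)$. The main theorem of \cite{Janson2015} says that if $\M$ is not convex, then $\DF(\mu^*,\sigma)\to\infty$ as $\sigma\to0$ for some $\mu^*$. It leaves open how likely we are to meet a mean with large DF.

Two models in the plane show that the answer depends on $\M$. The first is the union of the coordinate axes, which is the motivating example of \cite{Janson2015}. The second is the unit circle. In both, the largest DF over a disc centered at the origin has order $1/\sigma$. Now draw $\mu$ uniformly from that disc. The mean square of the DF has order $1/\sigma$ for the axes, but only order $\log(1/\sigma)$ for the circle. The reason is that best fits on the axes are tied along two whole lines, while best fits on the circle are tied only at its center.

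Since closed sets can be fractal, one might expect to find every behavior between these two. We show that there is none. In the plane, every closed non-convex model behaves like the axes or like the circle. In $\R^n$ there are exactly $n$ possibilities, indexed by the smallest affine dimension $q$ of a set of tied best fits. For every sufficiently large ball $B$,
\[
\vol\Big\{\mu\in B:\ \sup_{\sigma>0}\DF(\mu,\sigma)>t\Big\}\asymp t^{-q}\qquad\text{as }t\to\infty,
\]
where $\asymp$ means that the ratio stays between two positive constants. Theorem~\ref{tailThm} proves this and gives the order of every moment of the DF. Theorem~\ref{limitThm} gives the exact limit on the scale $1/\sigma$.

\subsection{Degrees of Freedom of Projection Methods}

For convex $\M$ and Gaussian errors, the DF is at most the dimension of $\M$ \citep{Kaufman2014}. For non-convex $\M$, the argument of \cite{Janson2015} places $\mu^*$ at a tie and gives a lower bound of order $1/\sigma$ there. It assumes i.i.d.\ errors whose support contains a neighborhood of zero.

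The closest general result is that of \cite{Hansen2014}. For any closed $\M$ and Gaussian errors, they write the DF as the expected divergence of the fit plus a nonnegative term coming from a singular measure. They also work out the axes and the sphere at $\mu=0$. \cite{Tibshirani2015} computes the DF of Lagrangian best subset selection with orthogonal predictors, and \cite{Mikkelsen2018} treat piecewise Lipschitz estimators. These papers represent the DF at a given mean. Our subject is its distribution as the mean varies.

\subsection{The Size of the Set of Ties}

The set of points with more than one nearest point in $\M$ is called the medial axis. Upper bounds on its dimension follow from the theory of convex functions \citep{Alberti1992}; see also \cite{Liang2024}, and \cite{Merigot2010} for covering numbers. Lower bounds are studied under the heading of propagation of singularities \citep{Albano1999}, and \cite{Bialozyt2020} gives an exact dimension formula for sets definable in an o-minimal structure. \cite{Ellis2013} relates the size of the singular set of a statistical procedure to the chance of falling near it. In numerical analysis, tails of condition numbers are bounded through volumes of tubes around algebraic sets \citep{Burgisser2006,Basu2021}.

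A tube around the medial axis cannot give our upper bound, because the medial axis of a closed set can be dense, and the DF also responds to near-ties. We use instead a partial convexity that $\M$ must have when its medial axis is small.

\section{Preliminaries}\label{Prelim}

Throughout, $\M\subset\R^n$ is closed and non-convex, and $\eps$ is any random vector with $\E\eps=0$ and covariance matrix $I$. We write $|\cdot|$ for the Euclidean norm, $\pi_L$ for orthogonal projection onto a linear subspace $L$, and $\Hs^k$ for $k$-dimensional Hausdorff measure. Positive constants $c$ and $C$ may change from line to line.

Let $P(y)$ be the set of points of $\M$ nearest to $y$, and let $\hat y(y)\in P(y)$ be any Borel rule for breaking ties. The map $P$ has a closed graph, and $|x|\le 2|y|+\dist(0,\M)$ for $x\in P(y)$. The DF is therefore finite, and
\begin{equation}\label{df}
\DF(\mu,\sigma)=\frac1\sigma\,\E\ip{\eps}{\hat y(\mu+\sigma\eps)-x}\qquad\text{for any fixed }x\in\R^n .
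\end{equation}
The medial axis is $\Sigma=\{y:\diam P(y)>0\}$. It is nonempty \citep{Bunt1934,Motzkin1935}, and is the union of the closed sets $\Sigma_\gamma=\{y:\diam P(y)\ge\gamma\}$, $\gamma>0$. By $\dim P(y)$ we always mean the dimension of the \emph{affine hull} of $P(y)$. Thus a pair of points has dimension one and a circle has dimension two.

\begin{definition}
The \emph{tie dimension} of $\M$ is $q=\min_{z\in\Sigma}\dim P(z)\in\{1,\dots,n\}$. We write $\Sigma^\circ=\{z:\dim P(z)=q\}$.
\end{definition}

Like \cite{Asplund1969} and \cite{Hansen2014}, we use the finite convex function
\[
\rho(y)=\max_{w\in\M}\big\{\ip wy-\tfrac12|w|^2\big\},
\]
whose subdifferential is $\partial\rho(y)=\conv P(y)$. For a finite convex function on $\R^n$, the set where the subdifferential has dimension at least $j$ is countably $\Hs^{n-j}$-rectifiable \citep{Alberti1992}. Hence
\begin{equation}\label{rect}
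\Sigma\text{ is countably $\Hs^{n-q}$-rectifiable},\qquad \Hs^{n-q}(\Sigma\setminus\Sigma^\circ)=0 .
\end{equation}
In particular $\Sigma$ has Hausdorff dimension at most $n-q$, and has volume zero.

The excess loss of $w\in\M$ at $y$ is $e_y(w)=\frac12\{|w-y|^2-\dist(y,\M)^2\}\ge0$. Expanding squares gives, for $w,w'\in\M$,
\begin{align}
\rho(y+h)-\rho(y)&=\max_{w\in\M}\{\ip wh-e_y(w)\},\label{incr}\\
\ip{w-w'}{y'-y}&=e_y(w)-e_y(w')+e_{y'}(w')-e_{y'}(w).\label{four}
\end{align}
A special case of \eqref{four} is
\begin{equation}\label{mono}
0\le e_y(w)\le\ip{w-x}{y'-y}\qquad\text{for }x\in P(y),\ w\in P(y').
\end{equation}
Finally, put $a=\min_{|v|=1}\E\ip v\eps_+$. This is positive, since the expectation is continuous in $v$ and each $\ip v\eps$ has mean zero and variance one.

At a single mean, elementary convexity determines the leading term.

\begin{proposition}\label{pointProp}
For every $\mu$, the function $\sigma\mapsto\sigma\DF(\mu,\sigma)$ is nondecreasing, and
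\[
\lim_{\sigma\to0}\sigma\DF(\mu,\sigma)=\E\max_{x\in P(\mu)}\ip x\eps .
\]
The limit is positive for $\mu\in\Sigma$ and zero otherwise. Also, for all $x\in P(\mu)$, $w\in\M$ and $\sigma>0$,
\begin{equation}\label{lower}
\DF(\mu,\sigma)\ge\frac{a|w-x|}{\sigma}-\frac{e_\mu(w)}{\sigma^2}.
\end{equation}
\end{proposition}

\begin{proof}
The number $\ip\eps{\hat y(\mu+\sigma\eps)}$ is a subgradient at $\sigma$ of the convex function $s\mapsto\rho(\mu+s\eps)$. As $\sigma\downarrow0$ it decreases to the right derivative at zero, which is $\max_{x\in P(\mu)}\ip x\eps$. Dominated convergence gives the limit. The limit is zero if $P(\mu)$ is a single point, and is always at least $a\diam P(\mu)$.

For $h=\sigma\eps$, the subgradient inequality and \eqref{incr} give
\[
\ip h{\hat y(\mu+h)-x}\ge\rho(\mu+h)-\rho(\mu)-\ip xh\ge\ip{w-x}h_+-e_\mu(w).
\]
Taking expectations proves \eqref{lower}.
\end{proof}

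\section{Additional Examples}\label{Examples}

We now compute the tie dimension of some familiar models, and record what the theorems of Section~\ref{geometric} say about them. Every value of $q$ occurs, as the cylinders $S^{q-1}\times\R^{n-q}$ show.

\subsection{Best Subset Regression Example}

Let $X$ be any design matrix, and let $\M$ be the set of fits using at most $k$ columns, with $1\le k<\operatorname{rank}X$. This is a non-convex finite union of subspaces, so every $P(y)$ is finite. By Theorem~\ref{limitThm}, some $P(z)$ is a sphere $S^{q-1}$, which forces $q=1$. For $\mu$ uniform on a large ball, the DF therefore has bounded mean and has variance of order $1/\sigma$, whatever the design.

For the two axes in the plane, $\Sigma$ consists of the diagonals with the origin removed, and the two fits tied at $z$ are a distance $|z|$ apart. With Gaussian errors and $\mu$ uniform on the disc $\{|\mu|\le A\}$, Equation~\eqref{gauss} below gives
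\[
\lim_{\sigma\to0}\sigma\,\E_\mu\big[\DF(\mu,\sigma)^2\big]=\frac{2A}{3\pi^{3/2}} .
\]

\subsection{Reduced-Rank Example}

Let $\M$ be the real $m_1\times m_2$ matrices of rank at most $k$, with $1\le k<\min(m_1,m_2)$. The fit is a truncated singular value decomposition. It is tied when the $k$th and $(k+1)$st singular values are equal and positive. Suppose that this singular value has multiplicity $m\ge2$ and that $j$ of its directions are retained. Then $P(y)$ is an affine copy of the set of rank-$j$ orthogonal projection matrices on $\R^m$, which has affine dimension $m(m+1)/2-1$. Hence $q=2$, and the variance of the DF over a large ball has order $\log(1/\sigma)$.

For complex matrices the affine dimension is $m^2-1$, so $q=3$. Here the variance of the DF stays bounded, although its maximum over the ball still has order $1/\sigma$.

\section{Geometric Picture}\label{geometric}

Because $\Sigma$ has dimension at most $n-q$, most planes of dimension $q-1$ miss it. On such a plane least squares has a unique solution everywhere, as it would for a convex model. This forces $\M$ to imitate a convex set. Any mixture of two model points can be matched, on any $q-1$ linear contrasts, by a single model point whose loss is no larger than the average loss of the two.

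Now suppose that a competitor fits $\mu$ almost as well as the best fit $x$. Matching produces equally strong competitors arbitrarily close to $x$, in $q-1$ independent directions. A near-tie anywhere in the model thus makes the derivative of the fit large in $q-1$ directions. As we slide $\mu$ toward $x$, volume expands in those directions, and the sliding supplies one more. Only a bounded volume is available, so near-ties must be rare, with exponent $q$. Conversely, matching fails for some $q$ contrasts. Every plane in an open family of parallel $q$-planes then contains a tie, which gives the same exponent from below.

\begin{theorem}\label{tailThm}
Let $\M\subset\R^n$ be closed and non-convex with tie dimension $q$, and let $\eps$ have mean zero and identity covariance. There is a ball $B_0$ such that, for every ball $B\supset B_0$, the following hold with positive constants $c,C,t_0,\sigma_0$ depending on $\M$, $B$ and the law of $\eps$.
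\begin{enumerate}
\item[(a)] For all $t\ge t_0$,
\[
c\,t^{-q}\le\vol\Big\{\mu\in B:\ \sup_{\sigma>0}\DF(\mu,\sigma)>t\Big\}\le C\,t^{-q}.
\]
\item[(b)] For $\sigma\le\sigma_0$, we have $\DF(\mu,\sigma)\le C/\sigma$ on $B$, and $\DF(\mu,\sigma)>c/\sigma$ on a subset of $B$ of volume at least $c\sigma^q$. If $q\ge2$, then also
\[
\vol\{\mu\in B:\DF(\mu,\sigma)>t\}\ge c\,t^{-q}\qquad\text{for }t_0\le t\le c/\sigma .
\]
\item[(c)] For each $p\ge1$, as $\sigma\to0$,
\[
\int_B\DF(\mu,\sigma)^p\,d\mu\asymp
\begin{cases}
1&\text{if }p<q\text{ or }p=q=1,\\
\log(1/\sigma)&\text{if }p=q\ge2,\\
\sigma^{q-p}&\text{if }p>q.
\end{cases}
\]
\item[(d)] The set of means with $\DF(\mu,\sigma)\asymp1/\sigma$ as $\sigma\to0$ is $\Sigma$, and its Hausdorff dimension is $n-q$. More precisely, $\Hs^{n-q}(\Sigma\cap B)>0$, and $\Hs^{n-q}(\Sigma_\gamma\cap B)<\infty$ for every $\gamma>0$.
\end{enumerate}
All the upper bounds hold for every ball $B$.
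\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
The condition $q\ge2$ in (b) is needed. For $\M=\{-1,1\}\subset\R$ and Gaussian errors, $\DF(\mu,\sigma)=2\phi(\mu/\sigma)/\sigma$, where $\phi$ is the standard normal density. The set where this exceeds a fixed $t$ shrinks to a point as $\sigma\to0$.
\end{remark}

Matching also determines the shape of a typical tie, and with it the constants on the scale $1/\sigma$. For a subspace $N$ and $h\in N$, put
\[
D_N(h)=\E\Big\langle\eps,\frac{h+\pi_N\eps}{|h+\pi_N\eps|}\Big\rangle ,
\]
with $0/0=0$. Apart from that convention, this is the DF of projection onto the unit sphere of $N$, at mean $h$ and noise level one.

\begin{theorem}\label{limitThm}
Let $\M$ and $\eps$ be as in Theorem~\ref{tailThm}. For every $z\in\Sigma^\circ$, and so for $\Hs^{n-q}$-almost every $z\in\Sigma$, the set $P(z)$ is an entire round sphere in a translate of a $q$-dimensional subspace $N(z)$. Call its radius $R(z)$.

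Let $\psi$ be continuous on $\R^n$ with compact support. Let $f$ be a continuous function on $[0,\infty)$ that vanishes near zero, or let $f(u)=u^p$ with $p>q$. Then
\begin{multline}\label{limit}
\lim_{\sigma\to0}\frac1{\sigma^q}\int\psi(\mu)\,f\big(\sigma\DF(\mu,\sigma)\big)\,d\mu\\
=\int_{\Sigma^\circ}\psi(z)\int_{N(z)}f\big(R(z)D_{N(z)}(h)\big)\,dh\,d\Hs^{n-q}(z),
\end{multline}
and the limit is finite.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

For Gaussian errors, $D_N(h)$ depends only on $q$ and $|h|$. Thus for $p>q$,
\begin{equation}\label{gauss}
\lim_{\sigma\to0}\sigma^{p-q}\int\psi(\mu)\DF(\mu,\sigma)^p\,d\mu=\kappa_{p,q}\int_{\Sigma^\circ}\psi R^p\,d\Hs^{n-q},
\end{equation}
where $\kappa_{p,q}=\int_{\R^q}D_{\R^q}(h)^p\,dh$ depends on neither $\M$ nor $n$. For example, $D_\R=2\phi$, so $\kappa_{p,1}=2^p(2\pi)^{(1-p)/2}p^{-1/2}$.

\section{Discussion}\label{discussion}

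Over a large ball, the worst-case DF has order $1/\sigma$ for every non-convex model, so the worst-case rate cannot tell such models apart. The frequency of large values can. It is governed by one integer, which separates best subset regression from reduced-rank fitting, and real from complex reduced-rank fitting. This integer does not measure the size of the model: a pair of points and a large subset regression both have $q=1$.

Our results hold $\M$ and $n$ fixed, and the constants in Theorem~\ref{tailThm} are not uniform over models. At the critical moment $p=q$ we have found the order but not the constant. Procedures that are not projections, such as forward stepwise regression, are outside the scope of the proofs.

\section{Appendix A}

This appendix proves Theorem~\ref{tailThm}. We first make the matching property precise.

\begin{definition}
The model $\M$ \emph{matches on} a linear subspace $L$ if, for all $x_0,x_1\in\M$, $\tau\in[0,1]$ and $b\in\R^n$, there is $w\in\M$ with
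\[
\pi_Lw=\pi_Lx_\tau\qquad\text{and}\qquad|w-b|^2\le m(b),
\]
where $x_\tau=(1-\tau)x_0+\tau x_1$ and $m(b)=(1-\tau)|x_0-b|^2+\tau|x_1-b|^2$.
\end{definition}

Matching on $\R^n$ is convexity, so the next lemma contains the Motzkin--Bunt theorem.

\begin{lemma}\label{sliceLem}
If $\M$ does not match on $L$, then there are $\gamma>0$ and a compact set $K\subset\Sigma_\gamma$ such that $\pi_{L^\perp}K$ has nonempty interior in $L^\perp$.
\end{lemma}

\begin{proof}
Fix $x_0,x_1,\tau,b_0$ for which no suitable $w$ exists. There is $\gamma>0$ such that
\begin{equation}\label{gap}
|b-b_0|\le\gamma,\quad w\in\M,\quad|w-b|^2\le m(b)\quad\Longrightarrow\quad|\pi_L(w-x_\tau)|>2\gamma .
\end{equation}
Otherwise a limit point of counterexamples, as $\gamma\to0$, would be a suitable $w$ for $b_0$. Let $\bar m>0$ be the maximum of $m(b)$ over $|b-b_0|\le\gamma$, and put $\eta=2\gamma^2/\bar m$.

For each such $b$, let $l$ minimize the strongly convex function
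\[
l\mapsto\rho(b+l)-\ip{x_\tau}l+\tfrac\eta2|l|^2
\]
over $L$, and put $z=b+l$. Optimality gives $\xi\in\conv P(z)$ with $\pi_L(\xi-x_\tau)=-\eta l$. Every $w\in P(z)$ satisfies $|w-z|^2\le m(z)$, which expands to
\[
|w-b|^2\le m(b)+2\ip{w-x_\tau}l .
\]
Write $\xi$ as a convex combination of points of $P(z)$ and average this inequality. The average of $|w-b|^2$ is at most $m(b)-2\eta|l|^2$.

This has two consequences. First, $|l|^2\le\bar m/(2\eta)$, so $|\pi_L(\xi-x_\tau)|=\eta|l|\le\gamma$. Second, some $w\in P(z)$ has $|w-b|^2\le m(b)$. By \eqref{gap}, that point satisfies $|w-\xi|>\gamma$, so $z\in\Sigma_\gamma$. Since $\pi_{L^\perp}z=\pi_{L^\perp}b$, we may take $K=\{z\in\Sigma_\gamma:|z-b_0|\le\gamma+\gamma/\eta\}$.
\end{proof}

\begin{lemma}\label{matchLem}
The model $\M$ matches on every subspace of dimension less than $q$. It fails to match on some subspace of dimension $q$.
\end{lemma}

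\begin{proof}
If matching fails on a subspace of dimension $j$, Lemma~\ref{sliceLem} gives $\Hs^{n-j}(\Sigma)>0$. Then $j\ge q$ by \eqref{rect}.

Now take $z\in\Sigma^\circ$, distinct $x_0,x_1\in P(z)$, and the subspace $L$ parallel to the affine hull of $P(z)$. A matching point $w$ for $b=z$ and $\tau=1/2$ would belong to $P(z)$. The condition $\pi_Lw=\pi_Lx_{1/2}$ would then force $w=x_{1/2}$. This is impossible, because $x_{1/2}$ is strictly closer to $z$ than $x_0$ is.
\end{proof}

We next turn one competitor into competitors at all smaller distances.

\begin{lemma}\label{scaleLem}
Let $q\ge2$, $x\in P(\mu)$ and $0<\delta\le1/2$. Suppose that $w\in\M$ has $d=|w-x|>0$ and $2e_\mu(w)\le\delta d^2$. For each subspace $V$ of dimension at most $q-2$ and each $\tau\in(0,1]$, there is $w_\tau\in\M$ with
\begin{gather*}
\tau d^2/2\le|w_\tau-x|^2\le\tau d^2,\qquad 2e_\mu(w_\tau)\le\delta|w_\tau-x|^2,\\
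\pi_V(w_\tau-x)=\tau\pi_V(w-x).
\end{gather*}
If $\rho$ has a second-order Taylor expansion at $\mu$ with Hessian $H$, then at least $q-1$ eigenvalues of $H$ are at least $1/\delta$.
\end{lemma}

\begin{proof}
Translate $\M$ and $\mu$ so that $x=0$; this does not change $H$. Then $2e_\mu(w')=|w'|^2-2\ip{w'}\mu$ for $w'\in\M$. Apply matching on $L=V+\R\mu$ with $x_0=b=0$ and $x_1=w$. We obtain $w_\tau\in\M$ with $\pi_Lw_\tau=\tau\pi_Lw$ and $|w_\tau|^2\le\tau d^2$. Since $e_\mu(w_\tau)\ge0$,
\[
|w_\tau|^2\ge2\ip{w_\tau}\mu=2\tau\ip w\mu\ge(1-\delta)\tau d^2\ge(1-\delta)|w_\tau|^2 .
\]
This chain gives the remaining two inequalities.

For the last claim, let $V$ be spanned by eigenvectors for the $q-2$ largest eigenvalues of $H$, and put $h_\tau=\delta w_\tau$. By \eqref{incr},
\[
\rho(\mu+h_\tau)-\rho(\mu)\ge\delta|w_\tau|^2-\tfrac\delta2|w_\tau|^2=\frac{|h_\tau|^2}{2\delta}.
\]
Here $\nabla\rho(\mu)=x=0$. As $\tau\to0$, we have $|h_\tau|\asymp\sqrt\tau$ and $|\pi_Vh_\tau|=O(\tau)$. A limit point $v$ of $h_\tau/|h_\tau|$ is therefore a unit vector orthogonal to $V$ with $\ip{Hv}v\ge1/\delta$.
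\end{proof}

For $\mu\notin\Sigma$ with $P(\mu)=\{x\}$, define the margin
\[
\theta(\mu)=\inf_{w\in\M\setminus\{x\}}\frac{2e_\mu(w)}{|w-x|^2},
\]
and put $\theta=0$ on $\Sigma$. This function is upper semicontinuous on the complement of $\Sigma$, hence Borel. It is the best constant in the growth condition of \citet[Section 4.3]{Schotz2018}. Closely related quantities are known to control the Lipschitz behavior of the projection \citep{Kolasinski2021}. Indeed, if $\theta(\mu)>0$, then \eqref{mono} gives $|\hat y(\mu+h)-x|\le2|h|/\theta(\mu)$. By \eqref{df},
\begin{equation}\label{upper}
\DF(\mu,\sigma)\le 2n/\theta(\mu)\qquad\text{for all }\sigma>0 .
\end{equation}
The central estimate is that small margins are rare.

\begin{lemma}\label{volLem}
For every ball $B$ there is a constant $C$ such that, for $y\in B$ and $0<\delta\le r\le1/2$,
\[
\vol\{\mu:|\mu-y|\le r,\ \theta(\mu)<\delta\}\le C\delta^qr^{n-q}.
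\]
\end{lemma}

\begin{proof}
By Alexandrov's theorem, the set in question has a Borel subset $A$ of the same volume, disjoint from $\Sigma$, on which $\rho$ has a second-order expansion with Hessian $H(\mu)\succeq0$. For $0<s\le1/2$ and $\mu\in A$, put
\[
T_s(\mu)=(1-s)\mu+s\hat y(\mu).
\]
With $x=\hat y(\mu)$ and $w\in\M$, we have
\[
|w-T_s(\mu)|^2-|x-T_s(\mu)|^2=2(1-s)e_\mu(w)+s|w-x|^2 .
\]
So $x$ is the unique nearest point to $T_s(\mu)$, and
\[
\theta(T_s(\mu))=(1-s)\theta(\mu)+s\in[s,s+\delta).
\]
Consequently the sets $T_{j\delta}(A)$, $1\le j\le\lfloor r/\delta\rfloor$, lie in disjoint Borel sets. They also lie within distance $Cr$ of $y$, since $|T_s(\mu)-\mu|=s\dist(\mu,\M)$.

The map $T_s$ is the gradient of the convex function $g=(1-s)|\cdot|^2/2+s\rho$. For a finite convex function, the volume of the gradient image of a Borel set is at least the integral over that set of the determinant of the Alexandrov Hessian \citep[Section 4]{McCann1997}. Therefore
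\[
\vol T_{j\delta}(A)\ge\int_A\det\{(1-j\delta)I+j\delta H(\mu)\}\,d\mu\ge2^{-n}j^{q-1}\vol A .
\]
For the last inequality, every eigenvalue of the matrix is at least $1/2$. When $q\ge2$, Lemma~\ref{scaleLem} shows that $q-1$ of them are at least $j$. Summing over $j$, and using $\lfloor r/\delta\rfloor\ge r/(2\delta)$, we obtain
\[
\frac{2^{-n}}{q}\Big(\frac r{2\delta}\Big)^q\vol A\le Cr^n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tailThm}]
\emph{Upper bounds in (a) and (b).} Let $B$ be any ball. By the monotonicity in Proposition~\ref{pointProp}, the supremum in (a) can be taken over rational $\sigma$, so it is measurable. If it exceeds $t$, then $\theta(\mu)<2n/t$ by \eqref{upper}. Cover $B$ by finitely many balls of radius $1/2$ and apply Lemma~\ref{volLem}. This proves the upper bound in (a) for $t\ge4n$, and hence for all $t>0$ after enlarging $C$. The bound $\DF\le C/\sigma$ on $B$, for $\sigma\le1$, follows from \eqref{df} and the linear growth of $\hat y$.

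\emph{Lower bounds in (a) and (b).} Suppose $\dist(\mu,\Sigma_\gamma)\le r$, and let $x\in P(\mu)$. Choose $z\in\Sigma_\gamma$ within $r$ of $\mu$, and a point $w\in P(z)$ farthest from $x$. By \eqref{mono},
\begin{equation}\label{rival}
d=|w-x|\ge\gamma/2,\qquad 2e_\mu(w)\le2rd\le(4r/\gamma)\,d^2 .
\end{equation}

Lemmas~\ref{sliceLem} and~\ref{matchLem} provide a $q$-dimensional subspace $L$, a number $\gamma>0$, and a compact $K\subset\Sigma_\gamma$ whose projection on $L^\perp$ has nonempty interior. Let $K_r$ be the closed $r$-neighborhood of $K$, and let $B_0$ be a ball containing $K_1$. Each translate of $L$ that meets $K$ contains a $q$-dimensional ball of radius $r$ lying in $K_r$. By Fubini's theorem,
\begin{equation}\label{tube}
\vol K_r\ge cr^q .
\end{equation}
For $r=a\sigma/2$ and $\mu\in K_r$, Equations~\eqref{lower} and~\eqref{rival} give $\DF(\mu,\sigma)\ge a\gamma/(4\sigma)$. With \eqref{tube}, this proves the first lower bound in (b). Taking $\sigma=c/t$ proves the lower bound in (a).

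Now let $q\ge2$, let $a\sigma/2\le r\le\min(1,\gamma/8)$, and let $\mu\in K_r$. Apply Lemma~\ref{scaleLem} with $\delta=4r/\gamma$, $V=\{0\}$, and $\tau$ defined by $\sqrt\tau\,d=a\sigma/\delta$. We have $\tau\le1$, because $a\sigma/\delta\le\gamma/2\le d$. The distance $u=|w_\tau-x|$ lies between $a\sigma/(\sqrt2\delta)$ and $a\sigma/\delta$. By \eqref{lower},
\[
\DF(\mu,\sigma)\ge\frac u\sigma\Big(a-\frac{\delta u}{2\sigma}\Big)\ge\frac{a^2}{2\sqrt2\,\delta}>\frac{a^2\gamma}{12r}.
\]
The choice $r=a^2\gamma/(12t)$ is admissible for $t_0\le t\le c/\sigma$. Equation~\eqref{tube} then completes (b).

\emph{Part (c).} Insert the bounds just proved into
\[
\int_B\DF^p\,d\mu=\int_0^{C/\sigma}pt^{p-1}\vol\{\mu\in B:\DF>t\}\,dt ,
\]
using the bound $\vol B$ for $t\le1$. This gives every assertion except the upper bound for $p=q=1$.

For that case, fix $\eps\ne0$ and put $v=\eps/|\eps|$ and $s=\sigma|\eps|$. Consider a line parallel to $v$ that meets $B$ in a chord $[-\ell,\ell]$. By \eqref{mono}, the function $g=\ip v{\hat y}$ is nondecreasing along this line. Since $\hat y$ grows at most linearly,
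\[
\int_{-\ell}^{\ell}\{g(u+s)-g(u)\}\,du\le\min(s,2\ell)\{g(\ell+s)-g(-\ell)\}\le Cs .
\]
Integrating over the parallel lines and then over $\eps$ gives $\int_B\DF\,d\mu\le C\,\E|\eps|^2$.

\emph{Part (d).} Proposition~\ref{pointProp} identifies the set as $\Sigma$, and $\Hs^{n-q}(K)\ge\Hs^{n-q}(\pi_{L^\perp}K)>0$. Now let $\gamma>0$ be arbitrary. By \eqref{rival}, we have $\theta\le4r/\gamma$ on the $r$-neighborhood of $\Sigma_\gamma\cap B$. By Lemma~\ref{volLem}, this neighborhood has volume $O(r^q)$ as $r\to0$. A maximal $2r$-separated subset of $\Sigma_\gamma\cap B$ therefore has $O(r^{q-n})$ points, and so $\Hs^{n-q}(\Sigma_\gamma\cap B)<\infty$.
\end{proof}

\section{Appendix B}

This appendix proves Theorem~\ref{limitThm}. For $z\in\Sigma^\circ$, let $N(z)$ be the subspace parallel to the affine hull of $P(z)$. The first part of the next lemma is in the spirit of \cite{Albano1999}, where singularities propagate from boundary points of a generalized gradient that are not limits of gradients. Here it follows directly from matching.

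\begin{lemma}\label{sphereLem}
Let $z\in\Sigma^\circ$ and $N=N(z)$. Then $P(z)$ is an entire sphere in its affine hull, with center $o$ and radius $R$, say. Suppose further that $y_j\to z$ and $(y_j-z)/|y_j-z|\to v$, with $\pi_Nv\ne0$. Then every sequence $x_j\in P(y_j)$ converges to $o+R\,\pi_Nv/|\pi_Nv|$.
\end{lemma}

\begin{proof}
The points of $P(z)$ are equidistant from $z$, so they lie on a sphere $S$ in their affine hull. Suppose that the relative boundary of $\conv P(z)$ contains a point outside $P(z)$. A supporting hyperplane at that point gives a unit vector $u\in N$ such that $\ip\cdot u$ has two distinct maximizers $x_0,x_1$ over $P(z)$.

Apply matching on $L=N\cap u^\perp$ with $\tau=1/2$ and $b=z+su$, where $s>0$. The points $x_0,x_1$ are equidistant from $b$, so we obtain $w_s\in\M$ with $|w_s-b|\le|x_0-b|$. Thus
\[
\pi_Lw_s=\pi_Lx_{1/2},\qquad0\le e_z(w_s)\le s\ip{w_s-x_0}u .
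\]
A limit point $w$ as $s\downarrow0$ belongs to $P(z)$ and has $\ip{w-x_0}u\ge0$, so it also maximizes $\ip\cdot u$. Hence $\pi_Nw=\pi_Nx_{1/2}$, and so $w=x_{1/2}$. This contradicts $w\in S$.

The relative boundary of $\conv P(z)$ therefore lies in $P(z)\subset S$. Every ray in the affine hull from a relative interior point meets this boundary, and meets $S$ only once. It follows that $P(z)=S$.

For the second claim, \eqref{mono} gives $\ip{x_j-x}{y_j-z}\ge0$ for all $x\in P(z)$. Every limit point of $x_j$ thus belongs to $S$ and maximizes $\ip\cdot v$ over $S$. That maximizer is the stated point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limitThm}]
Lemma~\ref{sphereLem} and \eqref{rect} prove the first assertion. For \eqref{limit}, fix an open ball $B$ containing the support of $\psi$, and take $\sigma\le1$. Until Step 6, assume that $f$ vanishes on $[0,u_0]$ for some $u_0>0$. By linearity we may assume $f\ge0$. Write $G(z)$ for the inner integral on the right of \eqref{limit}.

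\emph{Step 1: Localization.} Take $x=\hat y(\mu)$ in \eqref{df}. For $\mu\in B$, the integrand is at most $C|\eps|(1+|\eps|)$. Choose $\Lambda$ so that the event $|\eps|>\Lambda$ contributes at most $u_0/2$ to the expectation. Put $\gamma=u_0/(2\sqrt n)$, and define the closed set
\[
A_\sigma=\Big\{\mu:\ \diam\bigcup_{|y-\mu|\le\Lambda\sigma}P(y)\ge\gamma\Big\}.
\]
On $B\setminus A_\sigma$ we have $\sigma\DF\le\gamma\E|\eps|+u_0/2\le u_0$. So $f(\sigma\DF)$ is uniformly bounded on $B$ and vanishes there outside $A_\sigma$. Since $P$ is locally bounded with closed graph,
\begin{equation}\label{cluster}
\sigma_j\to0,\quad\mu_j\in A_{\sigma_j},\quad\mu_j\to z\quad\Longrightarrow\quad z\in\Sigma_\gamma .
\end{equation}
Also, $G=0$ on $\Sigma^\circ\setminus\Sigma_\gamma$, because $0\le D_N\le\sqrt n$.

In Steps 2--4 we fix $z_0\in B\cap\Sigma_\gamma\cap\Sigma^\circ$, put $N=N(z_0)$, and let $U\subset B$ be a sufficiently small closed ball centered at $z_0$. We prove \eqref{limit} for $\psi$ supported in $U$, by integrating over the planes $b+N$, $b\in N^\perp$. When $q=n$ there is just one such plane.

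\emph{Step 2: A uniform bound on planes.} We claim that, for small $U$ and all small $\sigma$,
\begin{equation}\label{dom}
\Hs^q\big(A_\sigma\cap U\cap(b+N)\big)\le C\sigma^q\qquad\text{for all }b\in N^\perp .
\end{equation}
By \eqref{mono}, there is a constant $C_1$ such that
\[
Q_\sigma(\mu)=\{w\in\M:e_\mu(w)\le C_1\sigma\}
\]
contains $P(y)$ whenever $\mu\in B$ and $|y-\mu|\le\Lambda\sigma$. Thus $\diam Q_\sigma(\mu)\ge\gamma$ for $\mu\in A_\sigma\cap B$.

We first show that there is $\omega>0$ such that, for small $U$ and $\sigma$ and all $\mu\in A_\sigma\cap U$, the set $Q_\sigma(\mu)$ has width at least $\omega$ in every direction of $N$. Otherwise there are $\sigma_j\to0$, points $\mu_j\in A_{\sigma_j}$ tending to $z_0$, and unit vectors $v_j\in N$ along which the width of $Q_j=Q_{\sigma_j}(\mu_j)$ tends to zero. Choose two points of $Q_j$ at least $\gamma$ apart. Match their midpoint on $N\cap v_j^\perp$, with $b=\mu_j$. The matching point lies in $Q_j$, so its $v_j$-coordinate differs from that of the midpoint by $o(1)$. Along a subsequence, the three points converge to $x_0,x_1,w\in P(z_0)$ with $x_0\ne x_1$ and $\pi_Nw=\pi_Nx_{1/2}$. Then $w=x_{1/2}$, which is impossible on a sphere.

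A convex body in $\R^q$ with all widths at least $\omega$ contains the ball of radius $\omega'=\omega/(q+1)$ about its centroid. Let $\xi(\mu)$ be the centroid of $\conv\pi_NQ_\sigma(\mu)$. Take distinct $\mu,\mu'$ in the set in \eqref{dom}, and put $v=(\mu'-\mu)/|\mu'-\mu|\in N$. By \eqref{four},
\[
\ip{w-w'}{\mu'-\mu}\le2C_1\sigma\qquad\text{for }w\in Q_\sigma(\mu),\ w'\in Q_\sigma(\mu').
\]
This inequality passes to projections on $N$ and to convex hulls. Apply it to $\xi(\mu)+\omega'v$ and $\xi(\mu')-\omega'v$. We find that
\[
|\xi(\mu)-\xi(\mu')|\le\omega'\quad\Longrightarrow\quad|\mu-\mu'|\le2C_1\sigma/\omega' .
\]
The centroids lie in a fixed bounded set, which splits into finitely many pieces of diameter at most $\omega'$. So the set in \eqref{dom} is covered by a bounded number of sets of diameter at most $2C_1\sigma/\omega'$. This proves \eqref{dom}.

\emph{Step 3: Ties on a typical plane.} For $z\in U\cap\Sigma_\gamma\cap\Sigma^\circ$, the sphere $P(z)$ has radius at least $\gamma/2$. By shrinking $U$, we can make it lie in an arbitrarily small neighborhood of $P(z_0)$. We may therefore assume that $\pi_{N(z)}:N\to N(z)$ is invertible for all such $z$. Let $J(z)\in(0,1]$ be its absolute determinant.

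By \eqref{rect} and Theorem~\ref{tailThm}(d), the set $U\cap\Sigma_\gamma$ is rectifiable with finite $\Hs^{n-q}$ measure. By Lemma~\ref{sphereLem}, points of $\Sigma_\gamma$ can approach $z\in\Sigma^\circ$ only from directions in $N(z)^\perp$. The approximate tangent space is thus $N(z)^\perp$ at almost every $z$. The Jacobian of $\pi_{N^\perp}$ on this space is also $J(z)$, because complementary diagonal blocks of an orthogonal matrix have the same absolute determinant.

Put $Z_b=U\cap\Sigma_\gamma\cap(b+N)$. The area formula for rectifiable sets \citep[3.2.19--3.2.22]{Federer1969} now gives, for Borel $g\ge0$,
\begin{equation}\label{area}
\int_{N^\perp}\sum_{z\in Z_b}g(z)\,db=\int_{U\cap\Sigma_\gamma}gJ\,d\Hs^{n-q}.
\end{equation}
In particular, for almost every $b$, the set $Z_b$ is finite and contained in $\Sigma^\circ$.

\emph{Step 4: The limit on a typical plane.} Fix such a $b$. There is $\Lambda'$, depending on $b$, such that for small $\sigma$ the set $A_\sigma\cap U\cap(b+N)$ lies within $\Lambda'\sigma$ of $Z_b$. If not, \eqref{cluster} gives $\sigma_j\to0$ and points $\mu_j\in A_{\sigma_j}\cap(b+N)$ tending to some $z\in Z_b$, with $|\mu_j-z|/\sigma_j\to\infty$. Along a subsequence they approach $z$ from a direction $v\in N$, and $\pi_{N(z)}v\ne0$ by Step 3. Any points $y_j$ within $\Lambda\sigma_j$ of $\mu_j$ approach $z$ from the same direction. By Lemma~\ref{sphereLem}, all their nearest points converge to a single point. This contradicts $\mu_j\in A_{\sigma_j}$.

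Next let $z\in Z_b$ and $h\in N$. For all but countably many $h$, we have $\pi_{N(z)}(h+\eps)\ne0$ almost surely. For these $h$, Lemma~\ref{sphereLem} and dominated convergence give
\[
\sigma\DF(z+\sigma h,\sigma)=\E\ip\eps{\hat y(z+\sigma(h+\eps))}\longrightarrow R(z)D_{N(z)}(\pi_{N(z)}h).
\]
Substitute $\mu=z+\sigma h$ near each $z\in Z_b$, and use bounded convergence on $|h|\le\Lambda'$. Since $\Lambda'$ can be taken arbitrarily large,
\begin{align*}
\frac1{\sigma^q}\int_{b+N}\psi f(\sigma\DF)\,d\Hs^q&\longrightarrow\sum_{z\in Z_b}\psi(z)\int_Nf\big(R(z)D_{N(z)}(\pi_{N(z)}h)\big)\,dh\\
&=\sum_{z\in Z_b}\frac{\psi(z)G(z)}{J(z)} .
\end{align*}
The left side vanishes for $b$ outside a bounded set, and is uniformly bounded by \eqref{dom}. We may therefore integrate the limit over $b$. Equation~\eqref{area} then gives \eqref{limit} for $\psi$ supported in $U$.

\emph{Step 5: The remaining ties contribute nothing.} Consider the measures $\nu_\sigma=\sigma^{-q}f(\sigma\DF)\,d\mu$ on $B$. By \eqref{upper}, the density vanishes unless $\theta<2n\sigma/u_0$. Lemma~\ref{volLem} shows that the total masses stay bounded as $\sigma\to0$. It also shows that every subsequential vague limit $\nu$ gives mass at most $Cr^{n-q}$ to each open ball in $B$ of radius $r\le1/2$. Hence $\nu$ vanishes on $\Hs^{n-q}$-null sets.

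By \eqref{cluster}, $\nu$ is concentrated on $\Sigma_\gamma$. By \eqref{rect}, it is then concentrated on $\Sigma_\gamma\cap\Sigma^\circ$, as is the measure $G\,d\Hs^{n-q}$ on $\Sigma^\circ$. Step 4 shows that the two measures agree near every point of $B\cap\Sigma_\gamma\cap\Sigma^\circ$, so they agree on $B$. All subsequential limits thus coincide, which proves \eqref{limit} when $f$ vanishes near zero.

\emph{Step 6: Powers.} Let $p>q$, and assume by linearity that $\psi\ge0$. Let $\chi$ be continuous and nondecreasing, equal to zero on $[0,1/2]$ and to one on $[1,\infty)$. We have proved \eqref{limit} for $f_\delta(u)=u^p\chi(u/\delta)$. The upper bound in Theorem~\ref{tailThm}(a) was shown for all $t>0$. So replacing $u^p$ by $f_\delta(u)$ changes the scaled integral on the left of \eqref{limit} by at most
\[
\frac C{\sigma^q}\int_B\min(\sigma\DF,\delta)^p\,d\mu\le\frac C{\sigma^q}\int_0^\delta u^{p-1}\Big(\frac\sigma u\Big)^qdu\le C\delta^{p-q},
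\]
uniformly in $\sigma$. Let $\delta\downarrow0$ and use monotone convergence on the right. The limit is finite by Theorem~\ref{tailThm}(c).
\end{proof}

\end{document}
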